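# The Effective Sample Size of Uniformly Mixing Processes for Arbitrary Testing Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exponential inequalities for mixing processes mainly serve to carry guarantees for independent data over to dependent data, one procedure at a time. We show that, for hypotheses about the marginal law, this can be done for all tests at once. Suppose that the observations have a common law $P$ on a standard Borel space, and that the conditional law of the single observation $k$ steps ahead is almost surely within a known distance $\varphi(k)$ of $P$ in total variation. This is $\mathcal C_{\infty,\mathcal F}$-mixing for the supremum norm. Then every test with error at most $\delta\le 1/3$ on $m$ independent observations can be converted into a test with error at most $\delta$ on $n$ dependent observations, provided that
$$n\ge C_*\tau_n\big(m+\log(1/\delta)\big),\qquad \tau_n=\Big(1+\sum_{k\le n}\sqrt{\varphi(k)/k}\Big)^2 ,$$
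where $C_*$ is universal. The same holds for real-valued estimators, with a factor 3 in accuracy. For algebraic mixing of order $\gamma\neq1$ the resulting effective sample size $n^{\min(1,\gamma)}$ is optimal. Under classical $\phi$-mixing, the logarithmic condition $\sum_k\sqrt{\phi(k)}/k<\infty$ already gives a linear effective sample size. For geometric $\mathcal C_{p,\mathcal F}$-mixing with $p<\infty$, a logarithmic loss is unavoidable. The conversion is explicit but not computationally efficient.

## 1 Introduction

Statistical theory for dependent data is usually built in three steps. A guarantee is proved for an iid sample, the concentration inequality behind it is isolated, and that inequality is proved again under a mixing condition. For strong mixing this program rests on results such as those of Merlevède, Peligrad and Rio (2011). For uniform mixing it rests on Rio (2000), Samson (2000) and Dedecker and Prieur (2005).

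To include dynamic systems, Maume-Deschamps (2006) and Hang and Steinwart (2017) worked with $\mathcal C$-mixing, which restricts only one future observation at a time. Yuan and Dette (2022) embedded this condition in the scale of $\mathcal C_{p,\mathcal F}$-mixing processes. Their inequalities for empirical means replace $n$ by an effective sample size. It is $n/(\log n)^{1/\gamma}$ for coefficients of order $e^{-bk^\gamma}$ and, when $p=\infty$, it is $n^{\gamma/(\gamma+1)}$ for coefficients of order $k^{-\gamma}$.

The question behind this work is how many independent observations a dependent sample is worth. Inequalities for means do not settle it, since many optimal procedures are highly nonlinear. The standard tool for an arbitrary procedure is to keep every $q$-th observation and couple the result with an iid sample (Berbee, 1979; Yu, 1994). This requires $m\varphi(q)\le\delta$. For fixed $\delta$ it costs a logarithmic factor under geometric mixing and a power of $m$ under algebraic mixing. For $\varphi(k)=(\log k)^{-3}$ it needs $\exp(cm^{1/3})$ observations.

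Comparisons without such a loss are available when densities are regular. De Bernardini, Gallesco and Popov (2016) treat occupation measures of Markov chains, and Han and Niles-Weed (2024) treat permuted independent samples. They are also available for individual problems, such as the independence tests of Yao and Zhou (2026). We assume neither densities nor a Markov property, and the problem is arbitrary.

After fixing the dependence conditions in Section 2, we make four contributions. First, we show that under $\mathcal C_{\infty,\mathcal F}$-mixing for the supremum norm, every test and every real-valued estimator can be transferred from iid data together with its error probability, which may be exponentially small (Section 3.1). Second, if the whole future is uniformly mixing, a logarithmic rate suffices for a loss of only a constant factor (Section 3.2). Third, we prove matching lower bounds for all algebraic orders $\gamma\ne1$, and show that $p=\infty$ cannot be replaced by a finite $p$ (Section 3.3). Fourth, we apply the results to the Hausdorff loss in conditional mode set estimation (Section 4). All proofs are in the appendix.

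## 2 $\mathcal C_{\infty,\mathcal F}$-mixing processes

Throughout, $Z_1,\dots,Z_n$ take values in a standard Borel space $(\mathbf Z,\mathcal Z)$ and have the same law $P$. Stationarity is not assumed. We write $\mathcal M_j=\sigma(Z_1,\dots,Z_j)$ and $d_{TV}(Q,P)=\sup_A|Q(A)-P(A)|$, and $P^m$ is the law of $m$ iid observations.

By duality, a process is $\mathcal C_{p,\mathcal F}$-mixing in the sense of Yuan and Dette (2022) if
$$\big\|E[f(Z_{j+k})\mid\mathcal M_j]-Ef(Z_{j+k})\big\|_p\le C(k)\|f\| \tag{2.1}$$
for all $j,k$ and all $f$ in the class $\mathcal F$ on which the chosen norm $\|\cdot\|$ is finite. The choice $p=\infty$ and $\|f\|=\|f\|_\infty$ gives the following condition, with $C(k)=2\varphi(k)$.

**Definition 2.1.** *Let $\varphi:\mathbb N\to[0,1]$ be nonincreasing. The class $\mathcal C(P,\varphi)$ consists of all processes with marginal law $P$ such that, for all $j$ and $k$,*
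$$d_{TV}\big(\mathcal L(Z_{j+k}\mid\mathcal M_j),P\big)\le\varphi(k)\quad\text{a.s.}$$
*We put*
$$\tau_n=\Big(1+\sum_{k=1}^n\sqrt{\varphi(k)/k}\Big)^2 .$$

Such a process need not be strongly mixing or even ergodic. For instance, a single coin toss may decide between two different symmetric Markov chains on two states.

The quantity $\tau_n$ is bounded if $\varphi$ decays geometrically, or algebraically of order $\gamma>1$. For algebraic order $\gamma<1$ it grows like $n^{1-\gamma}$.

Other norms in (2.1) lead to Definition 2.1 when the process is observed with noise or at finite resolution.

**Proposition 2.2.** *Let $(W_i)$ be identically distributed and satisfy (2.1) with $p=\infty$. Given $(W_i)$, let the $Z_i$ be independent with laws $\kappa(W_i,\cdot)$, where $\sup_A\|\kappa(\cdot,A)\|\le M$. Then $(Z_i)$ belongs to $\mathcal C(P,\varphi)$ with $\varphi(k)=\min\{1,MC(k)\}$.*

**Example 2.3.** If $\|f\|=\|f\|_\infty+|f|_{\rm Lip}$ on a Euclidean space and $\kappa$ adds $N(0,s^2I)$ noise, one may take $M=1+1/s$ in every dimension. If $\|f\|=\|f\|_\infty+|f|_{TV}$ on the line and $\kappa$ records which of $d$ intervals contains $W_i$, one may take $M=d$. For $C(k)\le e^{-bk^\gamma}$ we obtain $\tau_n=O((1+\log M)^{1/\gamma})$, uniformly in $n$. Dynamic systems typically satisfy (2.1) in reversed time (Hang and Steinwart, 2017). Our results then apply to the reversed sample.

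We also use the classical coefficients. Let $\Delta_{j,k}$ be the total variation distance between the conditional law of the whole vector $(Z_{j+k},\dots,Z_n)$ given $\mathcal M_j$ and its unconditional law. The $\phi$-mixing coefficient is $\max_j\|\Delta_{j,k}\|_\infty$, and the $\beta$-mixing coefficient is $\max_jE\Delta_{j,k}$.

## 3 Exponential Inequalities

### 3.1 $\mathcal C_{\infty,\mathcal F}$-mixing processes

**Theorem 3.1.** *There is a universal constant $C_*$ with the following property. Let $m\ge1$, $r>0$, $0<\delta\le1/3$ and*
$$n\ge C_*\,\tau_n\big(m+\log(1/\delta)\big). \tag{3.1}$$
*For every statistic $T$ on $\mathbf Z^m$ of one of the three types below, there is a statistic $\widetilde T$ on $\mathbf Z^n$, depending only on $T,n,\varphi,\delta,r$, such that the stated implication holds for all $P$, all $\theta$ and all processes in $\mathcal C(P,\varphi)$.*

*(a) If $T$ takes values in a countable set, then*
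$$P^m(T\ne\theta)\le\delta\ \Longrightarrow\ \mathbb P(\widetilde T\neq\theta)\le\delta .$$

*(b) If $T$ is real-valued, then*
$$P^m(|T-\theta|>r)\le\delta\ \Longrightarrow\ \mathbb P(|\widetilde T-\theta|>3r)\le\delta .$$

*(c) If $T$ takes values in a separable Hilbert space, then*
$$P^m(\|T-\theta\|>r)\le1/3\ \Longrightarrow\ \mathbb P(\|\widetilde T-\theta\|>7r)\le1/3 .$$

Only measurability is required of $T$, and $\widetilde T$ does not depend on $P$ or $\theta$. Part (a) therefore covers arbitrary composite hypotheses about the marginal law. Randomized procedures are included by attaching an independent uniform variable to each observation.

For a comparison with the literature, let $T$ be the mean of a function $h$ with $|h|\le A$ and variance at most $\sigma^2$. Bernstein's inequality and part (b) give, for $2\le t\le cn/\tau_n$, an estimator with
$$\mathbb P\Big(|\widetilde T-Eh(Z_1)|>C'\Big(\sigma\sqrt{\frac{\tau_nt}{n}}+\frac{A\tau_nt}{n}\Big)\Big)\le e^{-t},$$
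where $c$ and $C'$ are universal. Thus $n/(\log n)^{1/\gamma}$ is replaced by $n$, and for $\gamma\neq1$ the size $n^{\gamma/(\gamma+1)}$ is replaced by $n^{\min(1,\gamma)}$. The statistic $\widetilde T$ is not the empirical mean of the dependent data. In exchange for this modification, the same statement holds with any other iid deviation bound in place of Bernstein's.

The main obstacle in the proof is the following. In a subsample of linear size, the coupling with an independent sample may fail at a positive fraction of the points, and one such point can ruin $T$. We guess the failures and leave them out. There are exponentially many guesses, so their influence must be made exponentially small.

To this end we rewrite the statistic with signed weights, so that its $s$-th argument occurs only in Hoeffding terms of order at least $s/4$. For a symmetric function of two variables the rewriting is
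$$F(y_1,y_2)+F(y_1,y_3)-F(y_2,y_3),$$
whose first order term involves $y_1$ only. Early arguments are placed at random times far from all others, where the coupling rarely fails and few guesses are needed. Late arguments are packed densely. They need many guesses, but the terms containing them are exponentially small after averaging over the times.

### 3.2 $\phi$- and $\beta$-mixing processes

If the whole future is controlled, far slower rates suffice.

**Theorem 3.2.** *Let $\phi$ and $\beta$ be given nonincreasing sequences. Conclusions (a)–(c) of Theorem 3.1 also hold in the following settings, with $\widetilde T$ now depending on the stated bounds instead of $\varphi$.*

*(i) The processes have marginal law $P$ and $\phi$-mixing coefficients at most $\phi(k)$, where $\sum_k\sqrt{\phi(k)}/k<\infty$. Condition (3.1) is replaced by $n\ge C_\phi\,(m+\log(1/\delta))$.*

*(ii) The processes have marginal law $P$ and $\beta$-mixing coefficients at most $\beta(k)$, where $\sum_k\beta(k)^{1/3}/k<\infty$. Moreover, for a given $V_0\ge1$ and all bounded measurable $h_1,\dots,h_n$,*
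$$\operatorname{Var}\Big(\sum_ih_i(Z_i)\Big)\le V_0\sum_i\operatorname{Var}h_i(Z_i). \tag{3.2}$$
*Condition (3.1) is replaced by $n\ge C_{\beta,\delta}V_0\,m$.*

*The constants depend only on their subscripts.*

The rate in (i) is the one under which Ibragimov's (1975) argument bounds the variance of a sum. The theorem shows that it is enough for every testing problem. Part (ii) says that, under a very mild $\beta$-mixing rate and at a fixed level, a variance bound for additive statistics implies a sample size bound for all tests.

### 3.3 Lower bounds

**Theorem 3.3.** *Let $\mathbf Z=\{0,1\}$.*

*(i) Put $\tau_n^*=\max\{1,\max_{k\le n}k\varphi(k)\}$ and let $m\ge1536\,n/\tau_n^*$. There are laws $P_0,P_1$ which can be tested with both errors at most $1/3$ from $m$ iid observations, and processes in $\mathcal C(P_0,\varphi)$ and $\mathcal C(P_1,\varphi)$ for which this is impossible from $n$ observations.*

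*(ii) Let $1\le p<\infty$ and $b,\gamma>0$. There is $c>0$ such that the same conclusion holds for all large $m$ and all $n\le c\,m(\log m)^{1/\gamma}$, with processes that satisfy (2.1) for the supremum norm and $C(k)=e^{-bk^\gamma}$.*

Call the largest $m$ for which Theorem 3.1(a) holds with $\delta=1/3$ the effective sample size. For $\varphi(k)=\min\{1,Mk^{-\gamma}\}$ with $\gamma\ne1$, the quantities $\tau_n$ and $\tau_n^*$ have the same order. The effective sample size therefore has exact order $n^{\min(1,\gamma)}$.

For geometric mixing it has order $n$ when $p=\infty$. For $p<\infty$, part (ii) shows that the logarithmic factor appearing in Yuan and Dette (2022) cannot be avoided by any procedure. The processes in part (ii) are also geometrically $\beta$-mixing, so condition (3.2) cannot be dropped from Theorem 3.2(ii).

## 4 Conditional Mode Set Estimation and Other Applications

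Let $Z_i=(X_i,Y_i)$ with $Y_i\in[0,1]^d$, and let $\mathcal Y(P)$ be the set of local modes of the conditional density at a point $x_0$. Chen et al. (2016) and Yuan and Dette (2022) measure the error of an estimator of this set by the Hausdorff distance $d_H$. This loss is not Hilbertian, but the exponential form of Theorem 3.1(b) allows us to treat it. The result holds for any parameter whose values are nonempty compact subsets of $[0,1]^d$.

**Corollary 4.1.** *Assume (3.1) with $\delta\le1/3$, and let $r>0$. For every estimator $\widehat{\mathcal Y}$ based on $m$ observations, with values in the nonempty compact subsets of $[0,1]^d$, there is an estimator $\widetilde{\mathcal Y}$ based on $n$ observations such that, for all $P$ and all processes in $\mathcal C(P,\varphi)$,*
$$P^m\big(d_H(\widehat{\mathcal Y},\mathcal Y(P))>r\big)\le\delta\ \Longrightarrow\ \mathbb P\big(d_H(\widetilde{\mathcal Y},\mathcal Y(P))>7r\big)\le\lceil\sqrt d/r\rceil^d\,\delta .$$

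In particular, let $\tau_n$ be bounded, and let $r_m\to0$ be an iid rate with $\log(1/r_m)=O(m)$ that holds with failure probability $o(r_m^d)$. Then this rate is attained from $O(m)$ dependent observations. No smoothness of the density and no condition on characteristic functions enters the transfer.

Theorem 3.1 also applies to problems on large alphabets. For iid data on $d$ symbols, uniformity can be tested against alternatives at distance $\eta$ from $O\big((\sqrt{d\log(1/\delta)}+\log(1/\delta))/\eta^2\big)$ observations (Diakonikolas et al., 2018). The entropy can be estimated to constant accuracy and confidence from $O(d/\log d)$ observations (Wu and Yang, 2016). Both orders remain valid for the marginal law of a process in $\mathcal C(P,\varphi)$ with bounded $\tau_n$, and in the setting of Theorem 3.2(i).

## 5 Conclusions and Discussion

For tests about the marginal law and for real-valued parameters, $n$ observations from $\mathcal C(P,\varphi)$ are worth a constant multiple of $n/\tau_n$ independent ones, down to error probabilities $e^{-cn/\tau_n}$. This order is optimal for geometric rates and for algebraic rates with $\gamma\ne1$.

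The result concerns statistical information. Our constants are very large, the procedure searches over exponentially many guesses, and a bound on the mixing coefficients must be known. At $\gamma=1$ the upper and lower bounds differ by a factor $\log^2n$. Dynamic systems are covered only through observations as in Proposition 2.2. We do not know whether Theorem 3.1(c) extends to arbitrary metric losses.

## Appendix A. Proof of Main Results

We work with a sub-lattice $X_i=Z_{qi}$, $1\le i\le N$, where $N$ is a power of two and $qN\le n$. Put $c_0=1/400$.

For $L\in\{1,2,4,\dots,N\}$, the *$L$-blocks* are the sets $B=\{(b-1)L+1,\dots,bL\}$ with $1\le b\le N/L$. We write $B^+=bL$ and $B^-=(b-2)L$. Sums over $L$ or $\ell$ run over these powers of two.

Let $U_{L,i}$ be iid uniform variables, independent of the data. Let $\mathcal G_i$ be generated by all $X_l$ and $U_{L,l}$ with $l\le i$. It is trivial for $i\le0$.

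Yuan and Dette (2022) compare a sub-lattice with one shadow sample. We need a coupled shadow sample at each scale.

**Definition A.1.** *A shadow system with constants $(\varepsilon_L)$ and $V\ge1$ is a family $(X_i^L)$ with the following properties for every $L$. An $L$-block $B$ is called spoiled if $X_i^L\ne X_i$ for some $i\in B$.*

- *(S1) If $i$ lies in the $L$-block $B$, then $X_i^L$ is $\mathcal G_{B^+}$-measurable, has law $P$, and is independent of $\mathcal G_{B^-}$.*
- *(S2) $\mathbb P(B\text{ is spoiled}\mid\mathcal G_{B^-})\le\varepsilon_L$.*
- *(S3) For each $i$, let $h_i$ be a bounded $\mathcal G_{B^-}\otimes\mathcal Z$-measurable random function with $\int h_i\,dP=0$, where $B$ is the $L$-block of $i$. Then*
$$E\Big|\sum_{i}h_i(X_i^L)\Big|^2\le V\sum_iE\int|h_i|^2\,dP .$$

Summing over coordinates extends (S3) to functions with values in a separable Hilbert space $\mathbb H$. All upper bounds will follow from the next result.

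**Proposition A.2.** *There is a universal $C_0$ with the following property. Let $t\ge1$, $\sum_L\sqrt{\varepsilon_L}\le c_0$ and $N\ge C_0(Vm+t)$. For every bounded measurable $F:\mathbf Z^m\to\mathbb H$ there is a measurable $\widehat F:\mathbf Z^N\to\mathbb H$, depending only on $F,N,t,(\varepsilon_L)$, such that*
$$\mathbb P\big(\|\widehat F(X_1,\dots,X_N)-\mu\|>x\big)\le e^{-t}+e^{87t}\sigma^2/x^2,\qquad x>0, \tag{A.1}$$
*whenever a shadow system with these constants exists. Here $\mu=\int F\,dP^m$ and $\sigma^2=\int\|F-\mu\|^2dP^m$.*

*The conclusion remains true if (S2) is replaced by the conditions $\mathbb P(B\text{ is spoiled})\le\varepsilon_L$ and $\sum_L\varepsilon_L^{1/3}\le e^{-t}$.*

We first prove two lemmas. For a finitely supported signed measure $\alpha$ on the $l$-element subsets of $\mathbb N$ and $k\le l$, define its $k$-th marginal by
$$\alpha^{(k)}(J)=\binom lk^{-1}\sum_{S\supset J}\alpha(S),\qquad |J|=k .$$
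This corresponds to choosing a uniform $k$-subset of $S$. Taking marginals is therefore transitive, preserves total mass, and does not increase the norm $\|\alpha\|_1=\sum_S|\alpha(S)|$.

The first lemma uses polynomial extrapolation, as in the generalized jackknife of Schucany, Gray and Owen (1971).

**Lemma A.3.** *Let $m$ be a power of two. There is a signed measure $\alpha$ of total mass one on the $m$-subsets of $\{1,\dots,2m-1\}$ such that, for $1\le k\le m$, the marginal $\alpha^{(k)}$ is supported on subsets of $\{1,\dots,4k\}$ and $\|\alpha^{(k)}\|_1\le64^k$.*

**Proof.** Let $S$ and $W$ be disjoint sets with $|S|=l$ and $|W|=2l$. For $0\le j\le l$, let $\pi_j$ be the uniform law on the $2l$-subsets $A\subset S\cup W$ with $|A\cap S|=j$. Put
$$\Lambda_S=\sum_{j=0}^lb_j\pi_j,\qquad b_j=\prod_{0\le i\le l,\ i\ne j}\frac{2l-i}{j-i}.$$
Since $|b_j|\le\binom{2l}{l}\binom lj$, we have $\|\Lambda_S\|_1\le8^l$. By Lagrange interpolation, $\sum_jb_j\binom jk=\binom{2l}k$ for $0\le k\le l$.

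Let $A\sim\pi_j$, let $J$ be a uniform $l$-subset of $A$, and put $Y=|J\cap S|$. Then
$$E\binom Yk=\binom jk\binom lk\Big/\binom{2l}k .$$
Hence the integral of $\binom Yk$ under $\Lambda_S^{(l)}$ equals $\binom lk$ for all $0\le k\le l$. These moments determine a signed measure on $\{0,\dots,l\}$, so the signed law of $Y$ is the unit mass at $l$. By symmetry, $\Lambda_S^{(l)}(J)$ depends only on $|J\cap S|$. It follows that $\Lambda_S^{(l)}$ is the unit mass at $S$.

Now let $\alpha_1$ be the unit mass at $\{1\}$, and define $\alpha_{2l}=\sum_S\alpha_l(S)\Lambda_S$ with $W=\{2l,\dots,4l-1\}$. By induction, $\alpha_l$ is supported on subsets of $\{1,\dots,2l-1\}$, and
$$\|\alpha_l\|_1\le8^{l-1},\qquad \alpha_{2l}^{(l)}=\alpha_l .$$
Take $\alpha=\alpha_m$. If $l$ is the power of two with $k\le l<2k$, then $\alpha^{(k)}=\alpha_l^{(k)}$, which gives both claims. $\square$

**Lemma A.4.** *Assume (S1) and (S3). Let $g:\mathbf Z^k\to\mathbb H$ be bounded and measurable, with $P$-integral zero in each variable for all values of the others. Fix scales $L_1,\dots,L_k$, and let $w$ be real weights on $\{1,\dots,N\}^k$ that vanish unless $|i_a-i_b|\ge3\max(L_a,L_b)$ for all $a\neq b$. Then*
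$$E\Big\|\sum_{\mathbf i}w(\mathbf i)\,g(X^{L_1}_{i_1},\dots,X^{L_k}_{i_k})\Big\|^2\le k!\,V^k\int\|g\|^2dP^k\ \sum_{\mathbf i}w(\mathbf i)^2 .$$

**Proof.** Split the sum according to the $k!$ orderings of the indices. By Cauchy–Schwarz and relabelling, it suffices to prove the bound without the factor $k!$ for weights supported on $i_1<\dots<i_k$.

Such a sum equals $\sum_ih_i(X_i^{L_k})$, where
$$h_i(z)=\sum_{i_1,\dots,i_{k-1}}w(i_1,\dots,i_{k-1},i)\,g(X_{i_1}^{L_1},\dots,X_{i_{k-1}}^{L_{k-1}},z).$$
In every nonzero term, $i_a+L_a\le i-2L_k\le B^-$ for $a<k$, where $B$ is the $L_k$-block of $i$. By (S1), $h_i$ is therefore $\mathcal G_{B^-}\otimes\mathcal Z$-measurable. It is also centered. So (S3) bounds the second moment by $V\sum_i\int E\|h_i(z)\|^2P(dz)$. Induction on $k$, applied to $g(\cdot,z)$ for fixed $i$ and $z$, finishes the proof. $\square$

**Proof of Proposition A.2.** By adding dummy arguments, which at most doubles $m$, we may assume that $m$ is a power of two. By symmetrizing, which preserves $\mu$ and does not increase $\sigma$, we may assume that $F$ is symmetric.

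**Step 1 (scales and guesses).** Let $K_0$ be the least power of two with $c_0K_0\ge t+2$. For large $C_0$ we have $K_0\le N$. For $0\le j\le j^*=\log_2(N/K_0)$ put
$$K_j=2^jK_0,\qquad L_j=\frac N{K_j},\qquad\lambda_j=\sqrt{\varepsilon_{L_j}}+c_02^{-j/2},\qquad d_j=\frac{3\lambda_jK_j}{\log(1/\lambda_j)} .$$
Then
$$\lambda_j\le2c_0,\qquad\sum_j\lambda_j\le5c_0,\qquad\lambda_jK_j\ge(t+2)2^{j/2},\qquad\lambda_0K_0\le12t. \tag{A.2}$$

A *guess* is a sequence $D=(D_0,\dots,D_{j^*})$ in which $D_j$ is a set of $L_j$-blocks. Unions and inclusions of guesses are taken componentwise. Let $\mathcal D_1$ be the set of guesses with $|D_j|\le d_j$ for all $j$, and define $\mathcal D_2$ in the same way with $2d_j$. The number of possible components $D_j$ in $\mathcal D_2$ is at most
$$\lambda_j^{-2d_j}(1+\lambda_j)^{K_j}\le e^{7\lambda_jK_j}. \tag{A.3}$$

Let $D_j^*$ be the set of spoiled $L_j$-blocks. We claim that
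$$\mathbb P(D^*\notin\mathcal D_1)\le e^{-t}. \tag{A.4}$$
Let $\zeta$ count the spoiled $L_j$-blocks of one parity. Since $\varepsilon_{L_j}\le\lambda_j^2$, successive conditioning in (S2) gives $E\lambda_j^{-\zeta}\le(1+\lambda_j)^{K_j/2}$. By Cauchy–Schwarz, $E\lambda_j^{-|D_j^*|/2}\le e^{\lambda_jK_j/2}$. Markov's inequality now yields
$$\mathbb P(|D_j^*|>d_j)\le e^{-\lambda_jK_j}.$$
By (A.2), the sum of these bounds is at most $e^{-t}$.

Under the alternative assumption, write $\varepsilon=\varepsilon_{L_j}$. Since $\lambda_j\ge\sqrt\varepsilon$,
$$\mathbb P(|D^*_j|>d_j)\le\frac{\varepsilon\log(1/\lambda_j)}{3\lambda_j}\le\frac{\sqrt\varepsilon}3\log\frac1{\sqrt\varepsilon}\le\varepsilon^{1/3},$$
and (A.4) follows again. Condition (S2) is not used elsewhere.

**Step 2 (one estimator for each guess).** We assign a level $j(s)$ to each $s\in\{1,\dots,2m-1\}$. For $j<j^*$ put $n_j=\lceil\lambda_{j+1}K_{j+1}\rceil$. The first $n_0$ indices get level $0$, the next $n_1$ get level $1$, and so on, as long as indices remain. Any indices left after level $j^*-1$ get level $j^*$. By construction,
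$$\sum_{1\le j\le j(s)}\lambda_jK_j\le s. \tag{A.5}$$
Moreover $n_jL_j\le4\lambda_{j+1}N$, so that $\sum_sL_{j(s)}\le20c_0N+2m$.

Given $D\in\mathcal D_2$, draw times $I_1,\dots,I_{2m-1}$ successively and independently of everything else. The time $I_s$ is uniform among those $i\le N$ that lie in no block of $D_{j(s)}$ and satisfy $|i-I_{s'}|\ge3L_{j(s')}$ for all $s'<s$. For large $C_0$, the number of excluded points is at most
$$2d_{j(s)}L_{j(s)}+6\sum_{s'}L_{j(s')}\le12c_0N+120c_0N+12m\le N/2 .$$
Hence every conditional probability of $I_s$ is at most $2/N$. For each set $J$ of $k$ indices, the law of $(I_s)_{s\in J}$ therefore has point masses at most $(2/N)^k$. Since $L_{j(s)}$ is nonincreasing in $s$, this law satisfies the separation condition of Lemma A.4.

With $\alpha$ from Lemma A.3, and $E_I$ denoting the average over the times, define
$$T_D=E_I\sum_S\alpha(S)\,F\big((X_{I_s})_{s\in S}\big).$$
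This is a finite linear combination of values of $F$ at the data, and its coefficients do not depend on $P$. Let $T'_D$ be the same expression with each $X_{I_s}$ replaced by $X_{I_s}^{L_{j(s)}}$. Then
$$T_D=T_D'\quad\text{on the event }\{D^*\subset D\}. \tag{A.6}$$

**Step 3 (a bound that is uniform over the guesses).** Consider the Hoeffding (1948) kernels
$$g_k(y_1,\dots,y_k)=\int F\,d\big[(\delta_{y_1}-P)\otimes\dots\otimes(\delta_{y_k}-P)\otimes P^{m-k}\big].$$They are bounded, symmetric and centered in each variable, and
$$\sum_{k\ge1}\binom mk\int\|g_k\|^2dP^k=\sigma^2 .$$
The identity $F(y)=\mu+\sum_{J\ne\emptyset}g_{|J|}(y_J)$ holds at every point $y$. Consequently $T_D'-\mu=\sum_{k=1}^mH_{k,D}$, where
$$H_{k,D}=\binom mk\sum_{|J|=k}\alpha^{(k)}(J)\,E_I\,g_k\Big(\big(X_{I_s}^{L_{j(s)}}\big)_{s\in J}\Big).$$
For fixed $D$, Lemmas A.3 and A.4 and Minkowski's inequality give
$$\big(E\|H_{k,D}\|^2\big)^{1/2}\le\binom mk64^k\sqrt{k!}\,\Big(\frac{2V}N\Big)^{k/2}\binom mk^{-1/2}\sigma\le64^k\Big(\frac{2Vm}N\Big)^{k/2}\sigma .$$

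By Lemma A.3, $H_{k,D}$ involves only the times $I_s$ with $s\le s_k=\min(4k,2m-1)$. It therefore depends on $D$ only through $D_0,\dots,D_{j(s_k)}$. By (A.2), (A.3) and (A.5), the family $\{H_{k,D}:D\in\mathcal D_2\}$ has at most $e^{84t+28k}$ distinct members.

Put $R=\max_{D\in\mathcal D_2}\|T_D'-\mu\|$. For each $k$ we bound the square of the maximum by the sum of the squares. For large $C_0$ this gives
$$(ER^2)^{1/2}\le e^{42t}\sigma\sum_{k\ge1}\Big(64e^{14}\sqrt{2Vm/N}\Big)^k\le e^{42t}\sigma. \tag{A.7}$$

**Step 4 (choosing a guess).** We use a stability rule of the kind familiar from robust estimation (Steinhardt, Charikar and Valiant, 2018). For $D\in\mathcal D_1$ put
$$\operatorname{osc}(D)=\max_{D'\in\mathcal D_1}\|T_{D\cup D'}-T_D\| .$$
Let $\widehat D$ be the first minimizer in a fixed enumeration of $\mathcal D_1$, and set $\widehat F=T_{\widehat D}$.

Suppose that $D^*\in\mathcal D_1$. By (A.6), $\|T_{D^*\cup D'}-\mu\|\le R$ for every $D'\in\mathcal D_1$. Hence $\operatorname{osc}(\widehat D)\le\operatorname{osc}(D^*)\le2R$, and
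$$\|\widehat F-\mu\|\le\|T_{\widehat D}-T_{\widehat D\cup D^*}\|+\|T_{\widehat D\cup D^*}-\mu\|\le3R .$$
Now (A.4), (A.7), Chebyshev's inequality and $9\le e^{3t}$ give (A.1). $\square$

To construct shadow systems we need a variance bound. It is a block version of the mixingale argument of McLeish (1975).

**Lemma A.5.** *Let $\xi_1,\dots,\xi_N$ be real, centered, square integrable and adapted to $(\mathcal G_i)$. Put $S_B=\sum_{i\in B}\xi_i$, and suppose that for every $\ell$ and every $\ell$-block $B$,*
$$\big\|E[S_B\mid\mathcal G_{B^-}]\big\|_2^2\le a_\ell^2\sum_{i\in B}E\xi_i^2 .$$
*Then*
$$\Big\|\sum_i\xi_i\Big\|_2\le\sqrt2\Big(1+\sum_\ell a_\ell\Big)\Big(\sum_iE\xi_i^2\Big)^{1/2}.$$

**Proof.** Let $v=\sum_iE\xi_i^2$, and let $R_\ell$ be the sum of $E[S_B\mid\mathcal G_{B^-}]$ over all $\ell$-blocks. Then $R_N=0$.

The variables $\xi_i-E[\xi_i\mid\mathcal G_{i-2}]$ with $i$ of one parity are orthogonal, so $\|\sum_i\xi_i-R_1\|_2^2\le2v$.

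Let $\bar B$ be the $2\ell$-block containing the $\ell$-block $B$. Then
$$R_\ell-R_{2\ell}=\sum_B\big(E[S_B\mid\mathcal G_{B^-}]-E[S_B\mid\mathcal G_{\bar B^-}]\big).$$
Since $\bar B^-\le B^-\le\bar B^-+2\ell$, terms with different $\bar B$ are orthogonal. Hence $\|R_\ell-R_{2\ell}\|_2^2\le2a_\ell^2v$. The triangle inequality gives the result. $\square$

**Lemma A.6.** *(i) A process in $\mathcal C(P,\varphi)$ has a shadow system with $\varepsilon_L=L\varphi(qL)$ and $V=8$, provided that $\sum_L\sqrt{\varepsilon_L}\le c_0$.*

*(ii) The same holds, with $\varepsilon_L=\phi(qL)$, for a process whose $\phi$-mixing coefficients are at most $\phi$.*

*(iii) If the $\beta$-mixing coefficients are at most $\beta$ and (3.2) holds, there is a family satisfying (S1), (S3) with $V=2V_0$, and $\mathbb P(B\text{ is spoiled})\le\beta(qL)$.*

**Proof.** We use two elementary facts. First, a variable with law $Q$ can be turned into one with law $Q'$ by a kernel that changes it with probability $d_{TV}(Q,Q')$. The kernel keeps $x$ with probability $\frac{d(Q\wedge Q')}{dQ}(x)$, and otherwise draws from the normalized measure $Q'-Q\wedge Q'$. On a standard Borel space this can be done measurably in $Q$, using one uniform variable.

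Second, if $\int h\,dQ'=0$, then Cauchy–Schwarz gives
$$\Big(\int h\,dQ\Big)^2\le2\,d_{TV}(Q,Q')\int h^2\,d(Q+Q'). \tag{A.8}$$

(i) For $i$ in the $L$-block $B$, let $Q_i=\mathcal L(X_i\mid\mathcal G_{B^-})$, and let $\kappa_i$ be the kernel that carries $Q_i$ to $P$. Obtain $X_i^L$ by applying $\kappa_i$ to $X_i$, using $U_{L,i}$. Then (S1) holds. Since $d_{TV}(Q_i,P)\le\varphi(qL)$, a union bound gives (S2).

For (S3), put $\xi_i=h_i(X_i^L)$. This variable is $\mathcal G_i$-measurable, and $E\xi_i^2=E\int h_i^2dP$. Let $A$ be the $\ell$-block containing $i$.

If $A^-\le B^-$, then $E[\xi_i\mid\mathcal G_{A^-}]=0$. Otherwise $h_i$ and $\kappa_i$ are $\mathcal G_{A^-}$-measurable, and both $Q_i$ and $\mathcal L(X_i\mid\mathcal G_{A^-})$ are within $\varphi(q\ell)$ of $P$. Applying $\kappa_i$ to these two laws shows that $\mathcal L(X_i^L\mid\mathcal G_{A^-})$ is within $2\varphi(q\ell)$ of $P$. By (A.8), in both cases,
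$$\big\|E[\xi_i\mid\mathcal G_{A^-}]\big\|_2^2\le8\varphi(q\ell)E\xi_i^2 .$$
Cauchy–Schwarz over $i\in A$ shows that Lemma A.5 applies with $a_\ell^2=8\varepsilon_\ell$. Thus (S3) holds with the constant $2(1+\sqrt8c_0)^2\le8$.

(ii) and (iii). For an $L$-block $B$, apply the coupling kernel to the whole vector $(X_i)_{i\in B}$, using $U_{L,B^+}$, so as to carry its conditional law given $\mathcal G_{B^-}$ to its unconditional law. The shadow vector has the same law as the original one and is independent of $\mathcal G_{B^-}$. This gives (S1) and the stated bounds for spoiled blocks.

Suppose that $(X_i)$ satisfies (3.2). The block sum $\sum_{i\in B}h_i(X_i^L)$ is $\mathcal G_{B^+}$-measurable and centered given $\mathcal G_{B^-}$. Its second moment is at most $V_0\sum_{i\in B}E\int h_i^2dP$. Block sums of one parity are orthogonal, so (S3) holds with $V=2V_0$. This proves (iii).

For (ii), let $V_0\le N$ be the least constant for which $(X_i)$ satisfies (3.2). By (A.8), Lemma A.5 applies to $\xi_i=h_i(X_i)$, for nonrandom centered $h_i$, with $a_\ell^2=4\varepsilon_\ell V_0$. Hence $\sqrt{V_0}\le\sqrt2\,(1+2c_0\sqrt{V_0})$, which implies $V_0\le4$. $\square$

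**Proof of Theorem 3.1.**

**Step 1 (the sub-lattice).** For every integer $x\le n$, monotonicity of $\varphi$ gives
$$\sqrt{x\varphi(x)}\le2\sum_{x/2<k\le x}\sqrt{\varphi(k)/k}.$$
Summing over $x=qL$, we get $\sum_L\sqrt{L\varphi(qL)}\le2\sqrt{\tau_n/q}$.

Take $q=\lceil4\tau_n/c_0^2\rceil$, and let $N$ be the largest power of two not exceeding $n/q$. Then Lemma A.6(i) applies. For any universal $\nu$, condition (3.1) with a large $C_*$ allows us to use Proposition A.2 for functions of $\nu m$ variables and for $1\le t\le\log(4/\delta)$.

**Step 2 (part (a), with error $\delta/2$).** Put $t=\log(4/\delta)$, so that $\delta\le e^{-t/3}$. Let $T_1$ be the most frequent value of $T$ on $\nu=6000$ disjoint groups of $m$ variables, with ties broken in a fixed order. Since $4\delta(1-\delta)\le\delta^{1/10}$ for $\delta\le1/3$, Chernoff's bound gives
$$P^{\nu m}(T_1\ne\theta)\le\big(4\delta(1-\delta)\big)^{\nu/2}\le e^{-100t}.$$

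Let $(e_y)$ be an orthonormal family indexed by the possible values of $T$, and put $F=e_{T_1}$. Then $\sigma^2+\|\mu-e_\theta\|^2\le2e^{-100t}$. Define $\widetilde T=y$ if $\|\widehat F-e_y\|<1/\sqrt2$. There is at most one such $y$, and we use a fixed default value if there is none.

If $\|\widehat F-\mu\|\le1/2$, then $\widetilde T=\theta$. By (A.1),
$$\mathbb P(\widetilde T\ne\theta)\le e^{-t}+8e^{-13t}\le2e^{-t}=\delta/2 .$$

**Step 3 (part (b)).** For $a=0,1,2$, partition $\mathbb R$ into the intervals $[x,x+6r)$ with $x\in2ar+6r\mathbb Z$. The interval $(\theta-r,\theta+r]$ contains exactly one point of $2r\mathbb Z$. Hence, for two of the three partitions, $[\theta-r,\theta+r]$ lies in a single cell.

For each partition, apply Step 2 to the midpoint of the cell containing $T$. With probability at least $1-\delta$, two of the three resulting statistics are within $3r$ of $\theta$. Their median is then within $3r$ of $\theta$ as well.

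**Step 4 (part (c)).** The Gaussian kernel on a Hilbert space is positive definite. So there is a continuous map $\Psi$ into a separable Hilbert space with
$$\langle\Psi(x),\Psi(y)\rangle=\exp\big(-\|x-y\|^2/(9r^2)\big).$$
Let $F$ be the average of $\Psi(T)$ over $\nu$ disjoint groups, so that $\sigma^2\le1/\nu$. For a large universal $\nu$, inequality (A.1) with $t=2$ gives $\|\widehat F-\mu\|\le0.1$ with probability at least $2/3$.

The assumption on $T$ implies
$$\langle\mu,\Psi(\theta)\rangle\ge\tfrac23e^{-1/9}>0.59,$$
$$\langle\mu,\Psi(y)\rangle\le\tfrac13+e^{-4}<0.36\quad\text{if }\|y-\theta\|>7r .$$
Let $\widetilde T$ be the first point $y$ of a fixed dense sequence with $\langle\widehat F,\Psi(y)\rangle>0.47$, and $0$ if there is none. When $\|\widehat F-\mu\|\le0.1$, such a point exists and lies within $7r$ of $\theta$. $\square$

**Proof of Theorem 3.2.** For a nonnegative nonincreasing sequence $u$ we have
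$$\sum_Lu(qL)\le2\sum_{k>q/2}u(k)/k .$$
In case (i) we can thus choose $q$, depending only on $\phi$, with $\sum_L\sqrt{\phi(qL)}\le c_0$. In case (ii) we can choose $q$, depending only on $\beta$ and $\delta$, with $\sum_L\beta(qL)^{1/3}\le\min(c_0,\delta/4)$.

Lemma A.6(ii) or (iii) then supplies the hypotheses of Proposition A.2, in case (ii) in their alternative form. Steps 2–4 above apply without change. $\square$

**Proof of Theorem 3.3.** In both parts we show that the two laws of $(Z_1,\dots,Z_n)$ have total variation distance below $1/3$. The two errors of any test then sum to more than $2/3$.

(i) If $\tau_n^*>1$, choose $k\le n$ with $k\varphi(k)=\tau_n^*$ and put $v=\varphi(k)$. Otherwise put $k=v=1$. Split time into $K=\lceil n/k\rceil\le2n/k$ consecutive segments of length $k$, and put $\eta=1/(8\sqrt K)$.

Segments are independently active, with probability $1/2$ under the first hypothesis and $1/2+\eta$ under the second. In an active segment the observations are iid Bernoulli$(v)$, and in an inactive one they are zero. Every conditional probability of $\{Z_i=1\}$ given the past lies in $[0,v]$, and there is no dependence at lags $k$ or more. Both processes therefore satisfy Definition 2.1.

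Pinsker's inequality for the activity indicators bounds the total variation distance by $(2K\eta^2)^{1/2}<1/3$. For iid data, compare the sample mean with $v(1+\eta)/2$. By Chebyshev's inequality, both errors are at most
$$\frac4{mv\eta^2}\le\frac{512\,n}{mkv}\le\frac13 .$$

(ii) Put $k=\lfloor(\log m/(2pb))^{1/\gamma}\rfloor$. Let the process be constant on consecutive segments of length $k$, with independent Bernoulli$(\pi)$ values, where $\pi=0$ or $\pi=2/m$.

For $\|f\|_\infty\le1$, the left side of (2.1) vanishes at lags $k$ or more. At smaller lags, and for large $m$, it is at most
$$2(4/m)^{1/p}\le m^{-1/(2p)}\le e^{-bk^\gamma}.$$
The $\beta$-mixing coefficients obey the same bound, since they are at most $2\pi$ and vanish from lag $k$ on.

For iid data, the test that looks for a one has errors at most $e^{-2}$. For the processes, the total variation distance is at most $2\lceil n/k\rceil/m$. This is below $1/3$ if $n\le mk/7$ and $m>42$. $\square$

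**Proof of Proposition 2.2.** For every measurable $A$,
$$\mathbb P(Z_{j+k}\in A\mid W_1,\dots,W_j,Z_1,\dots,Z_j)=E[\kappa(W_{j+k},A)\mid W_1,\dots,W_j].$$
By (2.1), the right side is almost surely within $MC(k)$ of $P(A)$. Condition on $\mathcal M_j$ and take the supremum over a countable algebra generating $\mathcal Z$. $\square$

**Proof of Corollary 4.1.** Let $G$ be an $r$-net of $[0,1]^d$ with at most $\lceil\sqrt d/r\rceil^d$ points. For $y\in G$,
$$\big|\operatorname{dist}(y,\widehat{\mathcal Y})-\operatorname{dist}(y,\mathcal Y(P))\big|\le d_H\big(\widehat{\mathcal Y},\mathcal Y(P)\big).$$
Theorem 3.1(b) gives statistics $\widetilde T_y$ that are all within $3r$ of $\operatorname{dist}(y,\mathcal Y(P))$ with probability at least $1-|G|\delta$.

Put $\widetilde{\mathcal Y}=\{y\in G:\widetilde T_y\le4r\}$, or $\widetilde{\mathcal Y}=G$ if this set is empty. On the above event, $\widetilde{\mathcal Y}$ contains every net point within $r$ of $\mathcal Y(P)$ and no point farther than $7r$ from it. $\square$
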